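# A Short Proof of the Equivalence Between SE(3) Group Convolution and Tensor Field Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks for 3D data are commonly made equivariant to rigid motions either by convolving scalar signals over the group $\mathrm{SE}(3)$, or by convolving tensor fields over $\mathbb R^3$ with steerable kernels, as in Tensor Field Networks (TFN). Poulenard, Ovsjanikov and Guibas proved that the two kinds of layer coincide, and gave an explicit bijection between their weights. We give a short proof of their theorem, including both conversion formulas, for continuous domains and for point clouds. We cut the Clebsch-Gordan tensors into matrices and use these as a basis for the weights of the group convolution. The matrices obey a one-line transformation law. Integrating this law against itself shows that the conversion formulas are mutually inverse, and integrating it against the input shows that the layers agree. The proof uses no series expansion, convolution theorem or symmetry relation of Clebsch-Gordan coefficients. It also corrects a normalization in the original statement and applies to sampled rotations.

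## 1 Introduction

A shape or a molecule can be presented to a learning algorithm in any pose, and what is learned in one pose should carry over to the others. Equivariant networks ensure this by using layers that commute with the group $\mathrm{SE}(3)$ of rotations and translations.

Two constructions of such layers are in wide use. Group convolution [4, 5], recalled in Section 3, applies unconstrained filters to functions of a position and an orientation. Steerable convolution [2, 3], recalled in Section 4.1, acts on vector valued functions of position, with filters assembled from spherical harmonics and Clebsch-Gordan tensors.

The second construction is the Fourier transform of the first in the orientation variable. This principle appears in the notes of Bekkers [6]. Poulenard, Ovsjanikov and Guibas [1, Theorem 4.4] made it precise by giving a linear map $\iota$ that converts group convolution weights into TFN weights, together with a formula for its inverse.

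In this work we prove their theorem (Theorem 4.1 below) by a shorter route. We write down, for each single TFN weight, the group convolution kernel that realizes it, and we check that these kernels form a basis. The whole argument is in Appendices B.1 and B.2. Besides the definitions of the objects in the statement, it uses only the orthogonality of the entries of the Wigner matrices.

## 2 Background and Overview

**Equivalence via kernel constraints.** Steerable filters go back to Freeman and Adelson [7], and Cohen *et al.* [8] describe equivariant layers in general through linear constraints on kernels. In this language group convolution is steerable convolution for the regular representation; see [9] and [10, Appendix A.2]. That observation is brief, but it does not yet involve TFN weights. To reach them one decomposes the regular representation by the Peter-Weyl theorem and solves the constraint between irreducible types [3, 11, 12]. Garbarz [13] solves the constraint without Clebsch-Gordan coefficients, in a basis different from that of TFN.

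**Equivalence via Fourier expansion.** The proof in [1] factors $\mathrm{SE}(3)$-convolution into a translational and a rotational part. It treats the first by expanding the input in a Wigner series and decomposing products of Wigner matrices, and the second by the convolution theorem on $\mathrm{SO}(3)$. Recombining the two gives $\iota$. To invert $\iota$, further orthogonality relations are derived from the symmetries of the complex Clebsch-Gordan coefficients and transferred to the real basis.

Related derivations have been given by other authors. Xu *et al.* [14] obtain TFN kernels from Fourier analysis on the whole group. Zhemchuzhnikov and Grudinin [15] expand both input and filter in Wigner matrices and arrive at a kernel with two Clebsch-Gordan factors. Kundu and Kondor [16] duplicate the rotation variable, apply the convolution theorem on $\mathrm{SO}(d)\times\mathrm{SO}(d)$, and restrict to the diagonal by a Clebsch-Gordan decomposition. To yield the full theorem, a calculation of this kind must still be followed by an inversion of the map on weights.

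**Equivalence via a change of basis (our contribution).** The matrices we use are classical. They are the irreducible tensor operators of angular momentum theory [17, 18]. Their orthogonality is that of the $3j$ symbols, and proving it by averaging over the group is a standard technique. The link between tensor operators and steerable kernels is due to Lang and Weiler [11], and the kernel bases of [3, 11] amount to slicing the Clebsch-Gordan tensor along its *filter* index.

Our contribution is to slice along the *input* index and use the slices as group convolution weights. Each resulting kernel, when moved by a rotation, depends on that rotation through a single column of a single Wigner matrix. The integral over rotations in the convolution is then just the definition of a Wigner coefficient.

## 3 Convolution and Wigner coefficients

Throughout, $\mu$ is the Haar probability measure on $\mathrm{SO}(3)$, and $\lambda$ is any Borel measure on $\mathbb R^3$ that is finite on compact sets. Lebesgue measure gives the continuous setting, and $\lambda=\sum_i\delta_{X_i}$ gives a point cloud $X$. Signals are Borel and bounded on compact sets. Kernels are Borel, bounded and compactly supported. All integrals below therefore converge absolutely. We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product of vectors or matrices, and $e_m$ for a standard basis vector.

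**Wigner coefficients.** Let $D^\ell$ be the real Wigner matrices (Appendix A.1). For $f:\mathrm{SE}(3)\to\mathbb R$ we set $\mathcal Ff:=(f^\ell)_{\ell\ge0}$, where

$$
f^\ell(x):=(2\ell+1)\int_{\mathrm{SO}(3)}f(x,H)\,D^\ell(H)\,d\mu(H). \tag{1}
$$

By the orthogonality relation (A.1), these are the coefficients of $f(x,\cdot)$ in the Wigner basis, as in [1]. Conversely, a finite family of matrix fields $F=(F^\ell)_\ell$ defines the function

$$
(\mathcal SF)(x,R):=\sum_\ell\langle F^\ell(x),D^\ell(R)\rangle ,
$$

and (A.1) gives $\mathcal F\mathcal SF=F$. Both maps act channel by channel.

**SE(3)-convolution.** The convolution of a signal $f$ with a kernel $g$ on $\mathrm{SE}(3)$ is

$$
(f*_{\lambda\otimes\mu}g)(x,R):=\int_{\mathbb R^3}\int_{\mathrm{SO}(3)}f(t,H)\,g\big(H^{-1}(x-t),H^{-1}R\big)\,d\mu(H)\,d\lambda(t). \tag{2}
$$

**Steerable kernels.** Let $\kappa^{\ell'}_r:\mathbb R^3\to\mathbb R^{2\ell'+1}$ be a radial function, indexed by $r$, times the vector of spherical harmonics of degree $\ell'$. We only use the property

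$$
\kappa^{\ell'}_r(Hy)=D^{\ell'}(H)\,\kappa^{\ell'}_r(y). \tag{3}
$$

The input channel $c$, output channel $d$, radial index $r$, filter degree $\ell'$ and output degree $L$ range over fixed finite sets. Component indices satisfy $|m|\le\ell$, $|m'|\le\ell'$ and $|M|,|j|\le L$. The input is not assumed to be band-limited.

**Definition 3.1 (SE(3)-convolution layer).** The layer with weights $W$ and bias $b$ sends a family of signals $f=(f_c)_c$ to

$$
\mathrm{Conv}(f,\lambda\otimes\mu,W,b)_d:=\sum_{\ell' L\,j\,c\,r\,m'M}W^{\ell',L}_{jd,crm'M}\;f_c*_{\lambda\otimes\mu}\Big(\kappa^{\ell'}_{rm'}\otimes(2L+1)D^L_{Mj}\Big)+b_d ,
$$

where $(\kappa\otimes\theta)(y,S):=\kappa(y)\theta(S)$.

The kernel basis is printed in [1] without the factor $2L+1$. This factor does not change the set of layers, but the conversion formulas of [1] require it. Section 5 explains why and gives the formulas for the unscaled basis.

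## 4 Our contributions

We recall the TFN layer in Section 4.1 and introduce our basis of weights in Section 4.2. The equivalence is stated in Section 4.3 and extended to sampled rotations in Section 4.4. Complete proofs are in Appendix B.

### 4.1 Overview of Tensor Field Networks

A feature of type $\ell$ is a field $v:\mathbb R^3\to\mathbb R^{2\ell+1}$. A TFN first convolves it with a steerable kernel,

$$
(v*_\lambda\kappa^{\ell'}_r)(x):=\int_{\mathbb R^3}v(t)\otimes\kappa^{\ell'}_r(x-t)\,d\lambda(t),
$$

and then applies the Clebsch-Gordan tensor $Q^{L,(\ell,\ell')}$ (Appendix A.2) to obtain a feature of type $L$. This tensor exists when $|\ell-\ell'|\le L\le\ell+\ell'$, or equivalently when

$$
|L-\ell'|\le\ell\le L+\ell'. \tag{4}
$$

From now on $\ell$ ranges over (4). As in [1], features of type $\ell$ are stored as the columns $F^\ell_{:,m,c}$ of square matrices $F^\ell_c$.

**Definition 4.1 (TFN layer).** The layer with weights $V$ and bias $b$ is

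$$
\mathrm{TFN}(F,\lambda,V,b)^L_{:,j,d}:=\sum_{\ell\,\ell' c\,r\,m}V^{L,(\ell,\ell')}_{jd,crm}\;Q^{L,(\ell,\ell')}\big(F^\ell_{:,m,c}*_\lambda\kappa^{\ell'}_r\big)+\delta_{L0}\,b_d .
$$

Every TFN layer has this form once its features and weights are padded with zeros. Every finite input $F$ is also of the form $\mathcal Ff$, with $f=\mathcal SF$.

### 4.2 Slices of the Clebsch-Gordan tensors

Fix $L$ and $\ell'$. The *slice* $B^\ell_m$ is the $(2L+1)\times(2\ell'+1)$ matrix defined by

$$
(B^\ell_m)_{Mm'}:=Q^{L,(\ell,\ell')}_{M,m,m'},\qquad\text{that is,}\qquad B^\ell_m v=Q^{L,(\ell,\ell')}(e_m\otimes v).
$$

**Lemma 4.1 (The slices form a steerable orthogonal basis).** *For all $H\in\mathrm{SO}(3)$,*

$$
D^L(H)\,B^\ell_m\,D^{\ell'}(H)^\top=\sum_a D^\ell_{am}(H)\,B^\ell_a . \tag{5}
$$

*The family $(B^\ell_m)_{\ell,m}$ is an orthogonal basis of $\mathbb R^{(2L+1)\times(2\ell'+1)}$, and $\|B^\ell_m\|^2=\frac{2L+1}{2\ell+1}$.*

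The left side of (5) is what happens to a weight matrix when the kernel in (2) is moved by $H$. The right side contains the functions of $H$ that appear in (1).

### 4.3 Relation between TFN and SE(3)-convolution

**Theorem 4.1 (Equivalence of the two layers; [1, Theorem 4.4]).** *The linear maps*

$$
\iota(W)^{L,(\ell,\ell')}_{jd,crm}:=\sum_{m'M}Q^{L,(\ell,\ell')}_{M,m,m'}\,W^{\ell',L}_{jd,crm'M},
\qquad
\sigma(V)^{\ell',L}_{jd,crm'M}:=\sum_{\ell\,m}\frac{2\ell+1}{2L+1}\,Q^{L,(\ell,\ell')}_{M,m,m'}\,V^{L,(\ell,\ell')}_{jd,crm}
$$

*are mutually inverse bijections between $\mathrm{SE}(3)$-convolution weights and TFN weights. For every family of signals $f$ and all $W,V,b$,*

$$
\mathrm{Conv}(f,\lambda\otimes\mu,W,b)=\mathcal S\,\mathrm{TFN}(\mathcal Ff,\lambda,\iota(W),b), \tag{6}
$$

$$
\mathrm{TFN}(\mathcal Ff,\lambda,V,b)=\mathcal F\,\mathrm{Conv}(f,\lambda\otimes\mu,\sigma(V),b). \tag{7}
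$$

Both identities hold at every point. In [1] a function is identified with its Wigner coefficients, so $\mathcal F$ and $\mathcal S$ are left implicit there. Taking Wigner coefficients in (6) gives the decomposition of the convolution layer in [1, Theorem 4.3].

In terms of Lemma 4.1, $\iota$ takes the inner products of a weight matrix with an orthogonal basis, and $\sigma$ rebuilds the matrix from them. The factor $\frac{2\ell+1}{2L+1}$ is the reciprocal of a squared norm.

### 4.4 Sampled rotations and activations

Implementations often replace $\mu$ by an average over finitely many rotations, either in the convolution [5] or in the activation [1, Section 4.5]. Our proof shows that these two choices give the same network. For a finite Borel measure $\eta$ on $\mathrm{SO}(3)$, define $\mathcal F_\eta$ and $*_{\lambda\otimes\eta}$ by putting $\eta$ in place of $\mu$ in (1) and (2).

**Theorem 4.2 (Equivalence for any sampling of rotations).** *For every such $\eta$,*

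$$
\mathrm{Conv}(f,\lambda\otimes\eta,W,b)=\mathcal S\,\mathrm{TFN}(\mathcal F_\eta f,\lambda,\iota(W),b). \tag{8}
$$

*Moreover, let $\xi:\mathbb R\to\mathbb R$ be a continuous activation, and define two networks by $y^0:=f$, $u^0:=\mathcal F_\eta f$ and*

$$
y^{p+1}:=\xi\big(\mathrm{Conv}(y^p,\lambda_p\otimes\eta,W^p,b^p)\big),\qquad
u^{p+1}:=\mathcal F_\eta\,\xi\big(\mathcal S\,\mathrm{TFN}(u^p,\lambda_p,\iota(W^p),b^p)\big).
$$

*Then $u^p=\mathcal F_\eta\,y^p$ for all $p$.*

The sampled rotations need not form a subgroup or a quadrature rule. The theorem identifies the two networks, and does not assert that they are equivariant for a general $\eta$.

## 5 Validation on examples

**Vector filters and vector outputs.** Take $L=\ell'=1$ in Cartesian coordinates, so that $D^1(H)=H$ and the slices are $3\times3$ matrices. Up to sign, the slice with $\ell=0$ is the identity, of squared norm $3$. Those with $\ell=1$ are the maps $v\mapsto e_m\times v/\sqrt2$, of squared norm $1$. Both values agree with Lemma 4.1. The five slices with $\ell=2$ span the orthogonal complement. Thus $\iota$ splits a weight matrix into its scalar, antisymmetric and traceless symmetric parts, which act on inputs of type $0$, $1$ and $2$ respectively.

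**The factor $2L+1$.** Take $\ell'=0$, so that $\ell=L$ and $Q^{L,(L,0)}$ can be taken to be the identity. Use one channel, $\lambda=\delta_0$, $\kappa^0_r(0)=1$, $f(0,H)=D^L_{00}(H)$ and $b=0$. Let the only nonzero weight be a $1$ at $M=j=0$. At $x=0$ the right side of (6) is $D^L_{00}(R)$. By (A.1), convolution with the unscaled kernel $\kappa^0_r\otimes D^L_{00}$ gives instead

$$
\int D^L_{00}(H)\sum_iD^L_{i0}(H)\,D^L_{i0}(R)\,d\mu(H)=\frac{D^L_{00}(R)}{2L+1}.
$$

So the factor in Definition 3.1 is necessary. In [1] it is dropped in the convolution theorem on $\mathrm{SO}(3)$.

Weights $W$ in the unscaled basis are weights $W/(2L+1)$ in ours. For the unscaled basis, Theorem 4.1 therefore holds with $\iota/(2L+1)$ and $(2L+1)\sigma$ in place of $\iota$ and $\sigma$ in each output degree $L$.

## 6 Conclusion

A TFN layer is an $\mathrm{SE}(3)$-convolution layer whose weights are written in the basis of Clebsch-Gordan slices. In this basis, the equality of the layers and the invertibility of the conversion both follow from identity (5). Haar measure is needed only to establish orthogonality, which is why the equality of layers (6) survives any sampling of the rotations.

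## A Background material on SO(3)

This appendix lists everything we assume from representation theory. All of it is already needed to define the two layers and the coefficients (1), and it can be found in [17, 19]. We use real bases, as in [1].

### A.1 Wigner matrices

For each integer $\ell\ge0$, the real Wigner matrix is a continuous homomorphism $D^\ell:\mathrm{SO}(3)\to\mathrm{SO}(2\ell+1)$, with $D^0=1$. In particular $D^\ell(H^{-1})=D^\ell(H)^\top$. The entries satisfy Schur's orthogonality relation

$$
\int_{\mathrm{SO}(3)}D^\ell_{am}(H)\,D^k_{a'n}(H)\,d\mu(H)=\frac{\delta_{\ell k}\,\delta_{aa'}\,\delta_{mn}}{2\ell+1}. \tag{A.1}
$$

### A.2 Clebsch-Gordan tensors

For degrees satisfying (4), the Clebsch-Gordan tensor is a linear map $Q=Q^{L,(\ell,\ell')}:\mathbb R^{2\ell+1}\otimes\mathbb R^{2\ell'+1}\to\mathbb R^{2L+1}$ such that

$$
D^L(H)\,Q=Q\,\big(D^\ell(H)\otimes D^{\ell'}(H)\big)\ \text{ for all }H,\qquad QQ^\top=I_{2L+1}. \tag{A.2}
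$$

Its entries are $Q_{M,m,m'}=\langle e_M,Q(e_m\otimes e_{m'})\rangle$. These conditions define $Q$ up to sign, and the proofs hold for every choice of signs.

## B Proofs of theorems

### B.1 Proof of Lemma 4.1

Apply the first identity of (A.2) to the vector $e_m\otimes D^{\ell'}(H)^\top v$:

$$
D^L(H)\,B^\ell_m\,D^{\ell'}(H)^\top v=Q\big(D^\ell(H)e_m\otimes v\big)=\sum_aD^\ell_{am}(H)\,B^\ell_av .
$$

This is (5). Multiplying on either side by an orthogonal matrix preserves inner products of matrices, so (5) gives, for every $H$,

$$
\langle B^\ell_m,B^k_n\rangle=\sum_{a,a'}D^\ell_{am}(H)\,D^k_{a'n}(H)\,\langle B^\ell_a,B^k_{a'}\rangle .
$$

Integrate over $H$ using (A.1). Since $\sum_a\|B^\ell_a\|^2=\operatorname{tr}(QQ^\top)=2L+1$, we get

$$
\langle B^\ell_m,B^k_n\rangle=\frac{2L+1}{2\ell+1}\,\delta_{\ell k}\,\delta_{mn}.
$$

The slices are thus nonzero and orthogonal. They form a basis because their number is

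$$
\sum_{\ell=|L-\ell'|}^{L+\ell'}(2\ell+1)=(L+\ell'+1)^2-(L-\ell')^2=(2L+1)(2\ell'+1).\qquad\square
$$

### B.2 Proof of Theorem 4.1

**The maps are inverse.** Both maps act separately on each block of weights with fixed $(L,\ell',j,d,c,r)$. View such a block of $W$ as a matrix with rows $M$ and columns $m'$. Then

$$
\iota(W)^\ell_m=\langle B^\ell_m,W\rangle,\qquad \sigma(V)=\sum_{\ell,m}V^\ell_m\,\frac{B^\ell_m}{\|B^\ell_m\|^2}.
$$

These maps are mutually inverse because the $B^\ell_m$ form an orthogonal basis.

**The layers agree.** It suffices to prove

$$
\mathrm{Conv}(f,\lambda\otimes\mu,\sigma(V),b)=\mathcal S\,\mathrm{TFN}(\mathcal Ff,\lambda,V,b), \tag{B.1}
$$

since taking $V=\iota(W)$ gives (6) and applying $\mathcal F$ gives (7). The bias adds $b_d$ to channel $d$ on both sides, and the remaining terms are linear in $V$. So we may assume that $b=0$ and that the only nonzero entry of $V$ is $V^{L,(\ell,\ell')}_{jd,crm}=1$. Both sides then vanish outside channel $d$. Write $f$, $\kappa$, $Q$ for $f_c$, $\kappa^{\ell'}_r$, $Q^{L,(\ell,\ell')}$.

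The only nonzero block of $\sigma(V)$ is $\frac{2\ell+1}{2L+1}B^\ell_m$. By Definition 3.1, the left side of (B.1) is therefore $f*_{\lambda\otimes\mu}g$, where

$$
g(y,S)=(2\ell+1)\,\big\langle B^\ell_m\,\kappa(y),\,D^L(S)e_j\big\rangle .
$$

Using (3) and $D^L(H^{-1}R)=D^L(H)^\top D^L(R)$, and then (5), we find

$$
\begin{aligned}
g(H^{-1}y,H^{-1}R)&=(2\ell+1)\,\big\langle D^L(H)\,B^\ell_m\,D^{\ell'}(H)^\top\kappa(y),\,D^L(R)e_j\big\rangle\\
&=\sum_a(2\ell+1)\,D^\ell_{am}(H)\,\big\langle B^\ell_a\,\kappa(y),\,D^L(R)e_j\big\rangle .
\end{aligned}
$$

Insert this in (2) with $y=x-t$. By (1), the integral over $H$ of $(2\ell+1)f(t,H)D^\ell_{am}(H)$ is $f^\ell_{am}(t)$. Hence

$$
\begin{aligned}
(f*_{\lambda\otimes\mu}g)(x,R)&=\Big\langle\int_{\mathbb R^3}\sum_af^\ell_{am}(t)\,B^\ell_a\,\kappa(x-t)\,d\lambda(t),\;D^L(R)e_j\Big\rangle\\
&=\big\langle Q\,(f^\ell_{:,m}*_\lambda\kappa)(x),\;D^L(R)e_j\big\rangle ,
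\end{aligned}
$$

where the last step uses $B^\ell_av=Q(e_a\otimes v)$. By Definition 4.1, the TFN output has $Q(f^\ell_{:,m}*_\lambda\kappa)$ in column $j$ of its degree $L$ matrix and is zero elsewhere. The last expression is therefore the right side of (B.1). $\square$

### B.3 Proof of Theorem 4.2

In the proof of (B.1), the measure $\mu$ enters only through the definitions (1) and (2). The same lines therefore prove (B.1) with $\eta$ and $\mathcal F_\eta$ in place of $\mu$ and $\mathcal F$. The maps $\iota$ and $\sigma$ do not depend on $\eta$, so taking $V=\iota(W)$ gives (8).

For the networks we use induction on $p$, the case $p=0$ being the definition of $u^0$. Each $y^p$ is Borel and bounded on compact sets, because both the convolution layer and $\xi$ preserve these properties. If $u^p=\mathcal F_\eta y^p$, then (8) gives

$$
\mathcal S\,\mathrm{TFN}(u^p,\lambda_p,\iota(W^p),b^p)=\mathrm{Conv}(y^p,\lambda_p\otimes\eta,W^p,b^p).
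$$

Applying $\xi$ and then $\mathcal F_\eta$ yields $u^{p+1}=\mathcal F_\eta y^{p+1}$. $\square$
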